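# A cube-root law for the look-ahead bias of leave-one-out least squares Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out least squares Monte Carlo (LOOLSM) algorithm of Woo, Liu, and Choi (2018) is meant to give a low-biased Bermudan option price from a single set of $N$ paths. We show that the price is not low-biased, and we determine how large the overvaluation can be. Our upper bound does not involve the number of regressors and requires no smoothness of the payout or the exercise boundary. In the Black–Scholes model with bounded payouts, it is $O(N^{-1/3})$ for piecewise polynomial regression with any number of pieces and for kernel regression with any bandwidth. It holds for an arbitrary basis once the leverage in the correction is multiplied by $1+N^{-1/3}$. The exponent is sharp, as is the dependence on the number of exercise dates and on the memory of the model. Under the same conditions, the uncorrected algorithm can overvalue by a constant.

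*Keywords:* Bermudan option, Least squares Monte Carlo, Look-ahead bias, Leave-one-out cross-validation, Noise sensitivity

## 1. Introduction

The least squares Monte Carlo (LSM) algorithm of Longstaff and Schwartz (2001) prices a Bermudan option by backward induction. At each date, it regresses realized future payouts on the current state and exercises the paths whose fitted value is below the immediate payout. The same paths then produce the price. Each decision is therefore made with some knowledge of that path's future, and the price contains look-ahead bias.

### 1.1. Biases in the LSM and LOOLSM methods

For a fixed basis, this bias disappears as $N\to\infty$ (Clément et al., 2002). The non-asymptotic bounds of Egloff (2005) and Zanger (2013) grow with the number of regressors $M$ and give no information when $M$ is comparable to $N$. Fries (2005) and Kan et al. (2009) propose corrections based on normal approximations. Valuing the fitted policy on independent paths removes the bias exactly; see Belomestny (2011) for the rates of that estimator. Repeating the entire backward recursion for each fold of the data also removes it, as is done in sequential policy learning (e.g., Cao and Zhou, 2024).

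Woo, Liu, and Choi (2018) propose a remedy that needs only one simulation and one recursion. Their LOOLSM algorithm omits each path from the regression that decides its exercise. They present the result as a low-biased price that remains safe with rich bases and with other regression estimators. Their theorem bounds the difference between the LSM price and a modified LOOLSM price. It does not compare the LOOLSM price with the true value.

That comparison is not automatic. The future of a path influences the decisions on the other paths. These decisions change the payouts that enter the earlier regressions, and so the omitted information returns.

### 1.2. Contribution of this study

We determine the worst-case size of this effect.

First, we bound the overvaluation of every exercise rule that is linear in the regressed payouts (Theorem 1). Each date contributes $(R/N)^{1/3}$, where $R$ is an effective number of states of the model, plus a term measuring how a path's own regression weight ranks among the weights of comparable paths. The bound controls the expected positive part of the error, so it also gives a guarantee in probability.

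Second, we control the rank term without counting regressors (Corollary 1 and §5). This covers the unmodified LOOLSM algorithm with local bases or kernels. It covers every basis after a vanishing adjustment of the leverage. For the unmodified algorithm with an arbitrary global basis, the bound has one extra term, the probability of a near tie. We do not know whether that term can be removed for ordinary least squares (OLS).

Third, we prove matching lower bounds (Theorem 2). For a fixed three-date contract in the Black–Scholes model, the LOOLSM price with about $N^{1/3}$ regressors is too high by $cN^{-1/3}$. This is of larger order than the usual Monte Carlo standard error. With one regressor, the LOOLSM and LSM prices coincide in every simulation.

The closest earlier result concerns a single classification problem with independent observations. Devroye and Wagner (1979) show that the leave-one-out estimate for potential function rules has root mean square error $O(N^{-1/4})$, and that this is best possible. Our lower bounds use the familiar failure of leave-one-out for a nearly tied majority vote. The new issues here are that the responses are dependent outputs of the algorithm, and that an earlier exercise right converts fluctuation into bias. A cube-root error for leave-one-out has also been conjectured for high-dimensional regression with two-slope losses (arXiv:2612.41595), a different problem.

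Our proof uses the splitting technique of Nummelin (1978), weights of the kind in the stochastic mesh of Broadie and Glasserman (2004), and the inequalities of Peres (2004) and Erdős (1945).

We define the algorithms in §2 and state the upper bounds in §3. The examples in §4 show that the bounds are sharp. Extensions are in §5, and §6 concludes. The longer proofs are in the appendices.

## 2. Method

We keep the notation of Woo, Liu, and Choi (2018) where possible.

- The exercise times are $0<t_1<\cdots<t_I$, with $I\ge2$.
- The state $S^{[i]}$ is a Markov chain on standard Borel spaces, with $S^{[0]}$ fixed. Its law at date $i$ is $\mu^{[i]}$, and its transition kernel to the next date is $P^{[i]}$.
- The discounted payout is $Z^{[i]}(s)$. The true option and continuation values satisfy $V^{[I]}=Z^{[I]}$, $C^{[i]}=P^{[i]}V^{[i+1]}$, and $V^{[i]}=\max(Z^{[i]},C^{[i]})$. The true price is $V=\mathbb E\,V^{[1]}(S^{[1]})$.
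- We simulate $N$ independent paths. The subscript $n$ denotes a value on path $n$.
- $\mathcal I[\cdot]$ is the indicator function. The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

We drop the superscript $[i]$ when the date is clear.

### 2.1. Linear exercise rules

Starting from $Y_n^{[I]}=Z_n^{[I]}$, a *linear exercise rule* computes

$$
\Delta_n^{[i]}=\sum_{m=1}^N W^{[i]}_{nm}Y_m^{[i+1]}-\theta_n^{[i]},\qquad
Y_n^{[i]}=\begin{cases}Y_n^{[i+1]}&\text{if }\Delta_n^{[i]}\ge0,\\ Z_n^{[i]}&\text{otherwise,}\end{cases} \tag{1}
$$

and returns the price $\hat V=\frac1N\sum_nY_n^{[1]}$. The matrix $W^{[i]}$ and the vector $\theta^{[i]}$ are measurable functions of the current states $S_1^{[i]},\dots,S_N^{[i]}$. We require only that relabeling the paths relabels $W^{[i]}$ and $\theta^{[i]}$ in the same way. In particular, the basis may depend on $N$ and on the current states.

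### 2.2. The LSM and LOOLSM algorithms

Let $H$ be the hat matrix of the regression and $h_n=H_{nn}$ the leverage. For a parameter $\lambda$, consider the rule

$$
\Delta_n=(HY^{[i+1]})_n-Z_n-\lambda h_n\,(Y_n^{[i+1]}-Z_n). \tag{2}
$$

Here $W_{nm}=H_{nm}$ for $m\ne n$, and $W_{nn}=(1-\lambda)h_n$.

The choice $\lambda=0$ is the LSM algorithm. The choice $\lambda=1$ is the LOOLSM algorithm, because

$$
\Delta_n=(1-h_n)(C_{n,\mathrm{LOO}}-Z_n),\qquad C_{n,\mathrm{LOO}}=\frac{(HY^{[i+1]})_n-h_nY^{[i+1]}_n}{1-h_n}.
$$

Form (2) also defines the decision when $h_n=1$. We call $\lambda=1+\eta$, with $\eta>0$, the *over-corrected* rule. It has the same computational cost.

## 3. Convergence rate of look-ahead bias

### 3.1. Measuring look-ahead bias

An estimator that does not look ahead has mean at most $V$. We therefore study the overvaluation

$$
\mathcal B=\mathbb E\,(\hat V-V)_+ .
$$

It bounds the bias $\mathbb E\hat V-V$, and it gives $\mathbb P[\hat V>V+x]\le\mathcal B/x$.

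### 3.2. Main result

We first explain the exponent. Suppose that continuation and exercise are equally good, and that we regress on the indicators of $M$ bins. The LSM rule then gains about $\sqrt{M/N}$.

The LOOLSM rule makes the same decisions except in a nearly tied bin. There it suffers a large loss, which cancels the gain on average. Such a bin occurs with probability of order $M^{3/2}/N^{1/2}$, which is small for $M\ll N^{1/3}$. When it does occur, the regression at the preceding date detects the loss and exercises early. The loss is erased and the gain remains. At $M\approx N^{1/3}$, the gain is $N^{-1/3}$.

The upper bound needs two assumptions. Neither concerns the basis.

**Assumption 1.** The payouts satisfy $0\le Z^{[i]}\le1$.

A measurable set $D$ of states at date $i$ is a *cell* if there is a probability measure $\nu$ such that, for every $s\in D$,

$$
P^{[i]}(s,dx)=q_s(x)\,\nu(dx),\qquad q_s\ge\tfrac12,\qquad \int q_s^3\,d\nu\le2. \tag{3}
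$$

States in one cell thus have comparable futures. We take $q_s(x)$ jointly measurable.

**Assumption 2.** For $1\le i<I$, the state space is partitioned, up to a null set, into countably many cells $D^{[i]}_a$ with probabilities $p_a^{[i]}>0$.

The cells appear only in the analysis. Define

$$
\Lambda^{[i]}=\sum_ap_a\min\{1,(Np_a)^{-1/3}\},\qquad R^{[i]}=\Big(\sum_ap_a^{2/3}\Big)^3 .
$$

Then $\Lambda^{[i]}\le(R^{[i]}/N)^{1/3}$, and $R^{[i]}$ is at most the number of cells.

Every chain with countably many states satisfies Assumption 2. So does the Black–Scholes model, with the $J$-dimensional driving Brownian motion as its state. Lemma 4 gives cells for this model with

$$
\sum_a\sqrt{p_a}\le\Big(K\sqrt J\,\Big(\frac{t_{i+1}}{t_{i+1}-t_i}\Big)^{1/4}\Big)^{J}. \tag{4}
$$

The regression enters through one statistic. Fix tolerances $e_n\ge0$ that depend on the current states in the same way as $\theta_n$. The main case is $e_n=0$. The *rank* of path $n$ is

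$$
r_n=\#\{m:\ S_m\text{ is in the cell of }S_n,\ \ W_{nm}\ge W_{nn}-e_n\}\ \ge1 .
$$

For the LOOLSM rule with $e_n=0$, it counts the paths in the same cell that receive a nonnegative weight.

**Theorem 1.** *Under Assumptions 1 and 2, every linear exercise rule satisfies*

$$
\mathcal B\le\sum_{i=1}^{I-1}\Big\{K\Lambda^{[i]}+K\,\mathbb E\big[(r^{[i]}_1)^{-1/2}\big]+\mathbb P\big[0\le\Delta_1^{[i]}<e_1^{[i]}\big]\Big\}.
$$

*The last term vanishes when the tolerances are zero.*

To state the consequences for OLS, put

$$
\Gamma(\alpha)=\sum_{i=1}^{I-1}\sum_ap^{[i]}_a\min\Big\{1,\ (Np^{[i]}_a)^{-1/3}+\big(\alpha/Np^{[i]}_a\big)^{1/2}\Big\},\qquad\alpha\ge1 .
$$

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\eta>0$.*

*(i) Suppose that OLS is run separately on each of any number of bins, with at most $M_0$ basis functions per bin. Then the LOOLSM price satisfies $\mathcal B\le K\,\Gamma(M_0+1)$.*

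*(ii) For every basis, the over-corrected price satisfies $\mathcal B\le K\,\Gamma(1+1/\eta)$.*

*(iii) For every basis, the LOOLSM price satisfies*

$$
\mathcal B\le K\,\Gamma(1+1/\eta)+\sum_{i=1}^{I-1}\mathbb P\big[0\le\Delta_1^{[i]}<\eta h_1^{[i]}\big].
$$

The proofs are in Appendices A and B. Directly from the definition,

$$
\Gamma(\alpha)\le2\sum_i\Big(\frac{\alpha R^{[i]}}N\Big)^{1/3}
\quad\text{and}\quad
\Gamma(\alpha)\le\Big(N^{-1/3}+\sqrt{\frac\alpha N}\Big)\sum_{i,a}\sqrt{p_a^{[i]}}. \tag{5}
$$

In the Black–Scholes model, (4) and (5) give $\mathcal B=O(N^{-1/3})$ in (i) whenever $M_0\le N^{1/3}$, and in (ii) with $\eta=N^{-1/3}$. The constant depends only on $J$ and the exercise times. In any fixed model satisfying Assumption 2, dominated convergence gives $\Gamma(\alpha)\to0$ when $\alpha=o(N)$.

The extra term in (iii) is the expected fraction of near ties, which can be counted during the run. It is also small for most contracts. Suppose that each payout includes a fee, drawn independently for each date from a uniform distribution on an interval of length $\ell$, and that the span of the basis does not depend on the fees. Then $C_{n,\mathrm{LOO}}$ does not depend on the current fee. Averaged over the fees, the near-tie probability is therefore at most $\mathbb E\min\{1,\eta h_1/(\ell(1-h_1))\}$. For $\eta=N^{-1/3}$ and leverages bounded away from one, this is again $O(N^{-1/3})$.

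## 4. Examples attaining the bounds

### 4.1. Overview of the examples

The *test contract* has three dates in the one-asset Black–Scholes model. Its discounted payout is $1/2$ at each of the first two dates. At the third date, it pays $1$ if the last Brownian increment is positive and $0$ otherwise. We take this indicator as the final state, so the whole state space at date 2 is one cell. Every stopping rule has value $V=1/2$.

**Theorem 2.** *There are absolute constants $c,\beta,N_0>0$ such that the following hold.*

*(i) For the test contract with the intercept as the only regressor and $N\ge3$, the LOOLSM and LSM prices are equal in every simulation. Their bias is asymptotic to $(8\pi N)^{-1/2}$.*

*(ii) For the test contract, use the intercept at date 1 and the indicators of $M$ equally likely price intervals at date 2. If $N\ge N_0$ and $M=\lfloor\beta N^{1/3}\rfloor$, then*

$$\mathbb E\hat V_{\mathrm{LOO}}-V\ge cN^{-1/3}.$$

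*If $M=N$, then $\mathbb E\hat V_{\mathrm{LSM}}-V\ge1/(4e)$.*

*(iii) For all integers $B,R\ge1$ and $N\ge N_0RB^3$, there is a finite-state problem with $I=3B$ dates and $R^{[i]}\le27R$ for which regression on the state indicators gives*

$$\mathbb E\hat V_{\mathrm{LOO}}-V\ge c\,I\,(R/N)^{1/3}.$$

All three examples fall under Corollary 1(i) with $M_0=1$. By (5), the upper bound is sharp in $N$, $I$, and $R$ simultaneously. Taking $B=1$ and $R=\lfloor N/N_0\rfloor$ gives a constant bias, so the dependence on the model cannot be dropped.

The proofs use one calculation. Write $x_n=2Y_n-1$ for the centered payouts. Consider a bin in which exercise pays $1/2$ and $x_n\in\{-1,0,1\}$. Let $T$ be the total of the $x_n$ in the bin, and let $n_-$ be the number equal to $-1$. The LSM step changes the total to $T_+$. The LOOLSM step continues path $n$ exactly when $T-x_n\ge0$, so it changes the total to

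$$
\begin{cases}T&\text{if }T\ge1\quad(\text{all paths continue}),\\ -n_-&\text{if }T\in\{-1,0\}\quad(\text{the bin is tied}),\\ 0&\text{if }T\le-2\quad(\text{all paths stop}).\end{cases} \tag{6}
$$

### 4.2. The test contract

**Case 1: One regressor.** Let $T$ be the total of the $N$ final signs. If $T\ge1$, all paths continue at both dates. If $T\le-2$, all paths stop at date 2. If $T\in\{-1,0\}$, then $n_-\ge2$, so all paths stop at date 1. Both algorithms therefore return $\frac12+T_+/(2N)$. The central limit theorem gives (i).

**Case 2: Many bins.** The LOOLSM claim in (ii) is Lemma 5 of Appendix C, with every path in the pool. For the LSM rule, the final total is the sum of the positive parts of the bin totals. With $M=N$, this is at least the number of paths that have a positive sign and are alone in their bin. That number has mean at least $N/(2e)$, which proves (ii).

### 4.3. Many dates and signed weights

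**Case 3: Many dates and states.** Divide the dates into $B$ blocks of three. A path starts in a waiting state with payout $0$. At the first date of block $b$, a waiting path leaves with probability $1/(B-b+1)$, so its block of departure is uniform.

On leaving, the path enters one of $RB^2$ pool states, chosen uniformly. At the next date, it moves to one of $M$ equally likely bins belonging to that pool, with $M$ as in Lemma 5. Both states pay $1/2$. At the third date, a fair coin sends it to an absorbing state that pays $1$ or $0$. The true price is $1/2$.

Waiting paths always continue, because their payout is zero. Hence each of the $RB^3$ pairs of a block and a pool behaves as in Lemma 5, with expected size $\bar N=N/(RB^3)$. The bias is at least

$$
RB^3\cdot\frac{c\bar N^{2/3}}{2N}=\frac c2\,B\,(R/N)^{1/3}.
$$

States with the same transition law form a cell, so all the bins form a single cell. Apart from the pool states, there are at most four cells at any date. Therefore $\sum_ap_a^{2/3}\le R^{1/3}+4^{1/3}\le3R^{1/3}$. This proves (iii). $\square$

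**Case 4: Zero self-weight alone is not enough.** The rank term in Theorem 1 cannot be omitted. Take independent states, with $S^{[2]}$ uniform on $[0,1]$. Let $Z^{[1]}=1/2$ and $Z^{[2]}=0$, and let $Z^{[3]}$ be a fair $0$–$1$ coin. Then $V=1/2$ and $R^{[i]}=1$.

Put $k=\lfloor N/2-N^{2/3}\rfloor$. Continue path $n$ at date 2 if $\sum_{m:S_m<S_n}Y_m^{[3]}\le k-1$, and at date 1 if $\sum_{m\ne n}Y^{[2]}_m\le k-1$. Neither decision uses the path's own payout.

With probability tending to one, exactly $k$ unit payouts survive date 2. Precisely these paths then continue at date 1. The price tends to $3/4=\mathbb E\max_iZ^{[i]}$, the value under perfect foresight.

## 5. Extension to other regression estimators and payouts

**Kernel and nearest-neighbor regression.** If $H$ has nonnegative entries, the LOOLSM rank $r_n$ is the number of paths in the cell of $S_n$. Theorem 1 and Lemma 3 give $\mathcal B\le K\,\Gamma(1)$, whatever the bandwidth or the number of neighbors.

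**Ridge and weighted regression.** Parts (ii) and (iii) of Corollary 1 are proved for every hat matrix of the form $H=A\,\mathrm{diag}(\omega)$, with $A$ positive semidefinite and $\omega\ge0$. This includes ridge regression, kernel ridge regression, and least squares with weights that depend on the current states.

**Unbounded payouts.** Suppose only that $Z^{[i]}\ge0$, and take zero tolerances. In Appendix A, replace each payout $y$ by $\min(y,L)/L$ wherever it is valued, and keep $y$ inside the exercise decisions. The proof is unchanged, because the difference of two truncated payouts is either zero or has the sign of the original difference. Thus

$$
\mathcal B\le KL\sum_i\Big(\Lambda^{[i]}+\mathbb E\,(r_1^{[i]})^{-1/2}\Big)+\mathbb E\big(\max_iZ^{[i]}-L\big)_+ .
$$

For calls, baskets, and best-of options in the Black–Scholes model, all moments are finite. Taking $L=N^\epsilon$ in the settings of Corollary 1(i) and (ii) discussed after (5) gives $O(N^{-1/3+\epsilon})$ for every $\epsilon>0$.

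## 6. Conclusion

Leaving a path out at each date does not make the Bermudan price low-biased, because information about the path returns through the payouts of the others. It does limit the overvaluation in a way that is independent of the number of regressors. For local regression, and for every basis with a fixed over-correction, the overvaluation is at most of order $I(R/N)^{1/3}$. Local regression attains this order. The guarantee is one-sided: a poor basis can still give a price that is too low.

## Appendix A. Proof of Theorem 1

We use two published inequalities. Let $\sigma_1,\sigma_2,\dots$ be independent fair signs.

- **Peres (2004, Theorem 1.1).** Let $f(\sigma)=\mathcal I[\sum_la_l\sigma_l\ge\theta]$. Obtain $\sigma'$ by flipping each sign independently with probability $\delta\le1/2$. Then $\mathbb P[f(\sigma)\ne f(\sigma')]\le2\sqrt\delta$.
- **Erdős (1945).** If $|a_1|,\dots,|a_j|\ge a>0$, then $\sum_{l\le j}a_l\sigma_l$ lies in any given open interval of length $2a$ with probability at most $2^{-j}\binom{j}{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$.

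For a vector $b$, define $\Psi(b)=(\|b\|_1\|b\|_2^2)^{1/3}$. Then $\|b\|_2\le\Psi(b)$. For random $b$, Hölder's inequality gives

$$
\mathbb E\Psi(b)\le(\mathbb E\|b\|_1\ \mathbb E\|b\|_2^2)^{1/3}. \tag{A.1}
$$

**Lemma 1.** *Let each $f_j$ be the indicator of a half-space in the finitely many signs $(\sigma_l)_{l\ne j}$. Then $\mathbb E|\sum_jb_j\sigma_jf_j|\le3\Psi(b)$.*

*Proof.* Assume $b\neq0$. Put $\tilde f_j=\mathbb E[f_j(\sigma')\mid\sigma]$ and $\rho=1-2\delta$. In terms of the Fourier–Walsh coefficients $\hat f_j(A)$, Peres's inequality gives

$$
\mathbb E|f_j-\tilde f_j|=\mathbb P[f_j(\sigma)\ne f_j(\sigma')]=2\sum_A(1-\rho^{|A|})\hat f_j(A)^2\le2\sqrt\delta .
$$

Let $\partial_l$ denote the coefficient of $\sigma_l$ in the multilinear expansion. Since $k\rho^{2k}\le(1-\rho^k)/(2\delta)$,

$$
\sum_l\mathbb E(\partial_l\tilde f_j)^2=\sum_A|A|\rho^{2|A|}\hat f_j(A)^2\le\frac1{2\sqrt\delta}.
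$$

The function $\tilde f_j$ does not depend on $\sigma_j$. Hence $\mathbb E[\sigma_j\sigma_l\tilde f_j\tilde f_l]=\mathbb E[\partial_l\tilde f_j\,\partial_j\tilde f_l]$ for $j\ne l$. Using $2xy\le x^2+y^2$, we obtain

$$
\mathbb E\Big(\sum_jb_j\sigma_j\tilde f_j\Big)^2\le\sum_jb_j^2\Big(1+\sum_l\mathbb E(\partial_l\tilde f_j)^2\Big)\le\frac{2\|b\|_2^2}{\sqrt\delta}.
$$

The expectation in the lemma is therefore at most $2\sqrt\delta\,\|b\|_1+\sqrt2\,\delta^{-1/4}\|b\|_2$. Choose $\sqrt\delta=\frac12(\|b\|_2/\|b\|_1)^{2/3}$. $\square$

### Splitting and mesh weights

Fix $1\le i<I$. Write $S_n=S_n^{[i]}$, $S_n'=S_n^{[i+1]}$, and $y_n=Y_n^{[i+1]}$. The *future* of path $n$ is $(S_n^{[i+1]},\dots,S_n^{[I]})$.

Introduce independent uniform variables $U_n^{[i]}$ on $[0,1]$. Call path $n$ *selected* if $U_n^{[i]}\le1/(2q_{S_n}(S_n'))$. Let $G_a$ be the group of selected paths with $S_n\in D_a$, and let $k_a=|G_a|$. Define the $\sigma$-fields

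- $\mathcal P^{[i]}$, generated by all states up to date $i$ and the $U^{[j]}$ with $j<i$;
- $\mathcal F^{[i]}$, generated by all states and all $U^{[j]}$ from date $i$ onward;
- $\mathcal G$, generated by $\mathcal P^{[i]}$ and the groups at date $i$.

Let $\nu_a$ be the measure in (3) for $D_a$. On $\{S_n\in D_a\}$,

$$
\mathbb P[\,n\text{ is selected},\ S_n'\in dx\mid\mathcal P^{[i]}\,]=\tfrac12\nu_a(dx).
$$

The right side does not depend on the position of $S_n$ in its cell. This gives the first three facts below. The fourth follows from the relabeling property in §2.1.

- **(F1)** Given $\mathcal P^{[i]}$, the selections are independent fair coin flips. In particular, $k_a$ is binomial with parameters $N$ and $p_a/2$.
- **(F2)** Given $\mathcal G$, the futures are independent. They are identically distributed within each group, and $S_n'\sim\nu_a$ for $n\in G_a$.
- **(F3)** Given the groups and all futures, $S_n$ has law $\mu(\cdot\mid D_a)$ for $n\in G_a$.
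- **(F4)** The vector $y$ depends only on the futures. Permuting the futures permutes $y$ in the same way.

For $s\in D_a$, define

$$
u_m(s)=\frac{2q_s(S_m')}{Np_a}\,\mathcal I[m\in G_a],\qquad w(s)=\sum_mu_m(s),\qquad\hat C(s)=\sum_mu_m(s)y_m .
$$

For fixed $s$, the pairs $(u_m(s),S_m')$ are independent and identically distributed. For bounded $\phi$,

$$
N\,\mathbb E[u_m(s)\phi(S_m')]=P\phi(s),\qquad\mathbb E\|u(s)\|_2^2\le\frac4{Np_a}. \tag{A.2}
$$

Call a cell *large* if $Np_a\ge1$, and put

$$
\varepsilon^{[i]}=\sum_{a\text{ large}}\int_{D_a}\mathbb E\,(\hat C(s)-C(s))_+\,\mu(ds).
$$

**Lemma 2.** *For $1\le i<I$, there are nonnegative $\mathcal F^{[i]}$-measurable variables $\zeta_n^{[i]}$ with the following properties.*

*(a) For every nonnegative $\mathcal P^{[i]}$-measurable vector $v$,*

$$
\mathbb E\Big(\sum_nv_n\big(Y_n^{[i]}-V^{[i]}(S_n)-\zeta_n\big)\Big)_+\le K\,\mathbb E\Psi(v).
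$$

*(b) The mean $z^{[i]}=\frac1N\sum_n\mathbb E\zeta_n$ satisfies*

$$
z^{[i]}\le\varepsilon^{[i]}+K\Lambda^{[i]}+K\,\mathbb E\,r_1^{-1/2}+\mathbb P[0\le\Delta_1<e_1].
$$

*Proof.* **Step 1: Reduction to the selected paths.** Replace $W_{nn}$ by $W_{nn}-e_n$, and let $d_n$ be the resulting continuation indicator. It differs from the actual decision only if $0\le\Delta_n<e_n$. Since $V^{[i]}=\max(Z,C)$,

$$
Y_n^{[i]}-V^{[i]}(S_n)\le d_n(y_n-C(S_n))+\mathcal I[0\le\Delta_n<e_n]. \tag{A.3}
$$

For the rest of this proof, $W$ is the modified matrix. Thus $r_n$ counts the paths $m$ in the same cell with $W_{nm}\ge W_{nn}$.

Put $g_n=2q_{S_n}(S_n')\,\mathcal I[n\text{ is selected}]$. Given $\mathcal P^{[i]}$ and all states, the $g_n$ are independent with mean one. Also $\mathbb E[g_n^2\mid\mathcal P^{[i]}]\le4$. Hence

$$
\mathbb E\Big|\sum_nv_n(1-g_n)\,d_n(y_n-C(S_n))\Big|\le2\,\mathbb E\|v\|_2\le2\,\mathbb E\Psi(v). \tag{A.4}
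$$

**Step 2: Decomposition into pairs.** Call $G_a$ *regular* if its cell is large and $k_a\le Np_a$. For distinct $n,m$ in a regular group, let $d_{nm}$ be the value of $d_n$ after both $y_n$ and $y_m$ are replaced by their average. Put

$$
Q_{nm}=q_{S_n}(S_n')\,q_{S_n}(S_m'),\qquad\ell_{nm}=\big((y_n-y_m)(d_n-d_{nm})\big)_+ .
$$

By (F2) and (3), $\mathbb E[Q_{nm}\mid\mathcal G]=1$ and $\mathbb E[Q_{nm}^3\mid\mathcal G]\le4$.

With all functions evaluated at $S_n$, write

$$
y_n-C=(wy_n-\hat C)+(1-w)y_n+(\hat C-C).
$$

The first term equals $\sum_mu_m(S_n)(y_n-y_m)$. For $n$ in a regular group $G_a$, it follows that

$$
g_nd_n(y_n-C(S_n))\le\frac4{Np_a}\sum_{m\in G_a\setminus\{n\}}Q_{nm}(y_n-y_m)\,d_{nm}+\zeta_n'+\zeta_n'', \tag{A.5}
$$

where

$$
\zeta_n'=g_n\big(|1-w|+(\hat C-C)_+\big)(S_n),\qquad\zeta_n''=\frac4{Np_a}\sum_{m\in G_a\setminus\{n\}}Q_{nm}\ell_{nm}.
$$

For these $n$, define $\zeta_n=\zeta_n'+\zeta_n''+\mathcal I[0\le\Delta_n<e_n]$. For all other $n$, the left side of (A.5) is at most $g_n$, and we define $\zeta_n=g_n+\mathcal I[0\le\Delta_n<e_n]$. These variables are $\mathcal F^{[i]}$-measurable and do not depend on $v$.

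**Step 3: Proof of (a).** By (A.3)–(A.5), it suffices to show that $\mathbb E[\,|\Sigma|\mid\mathcal G\,]\le K\Psi(v)$, where

$$
\Sigma=\sum_{a\text{ regular}}\frac4{Np_a}\sum_{n\ne m\in G_a}v_nQ_{nm}(y_n-y_m)\,d_{nm}.
$$

In each regular group with $k_a\ge2$, draw $\lfloor k_a/2\rfloor$ disjoint ordered pairs uniformly at random. Each ordered pair is drawn with the same probability $\pi_a\ge1/(2k_a)$. Thus $\Sigma$ is the average over the draws of

$$
\sum_{(n,m)\text{ drawn}}b_{nm}d_{nm},\qquad b_{nm}=\frac4{Np_a\pi_a}\,v_nQ_{nm}(y_n-y_m),
$$

and $|b_{nm}|\le8v_nQ_{nm}$.

Fix a draw. For each drawn pair, use an independent fair sign to decide whether to exchange the two futures. By (F2), this preserves the conditional law given $\mathcal G$. By (F4), $b_{nm}$ is multiplied by the sign of its own pair and is unaffected by the other signs.

The matrix $W$ and the thresholds are $\mathcal G$-measurable. Hence $d_{nm}$ is the indicator of a half-space in the signs, and it does not depend on the sign of its own pair. Lemma 1 bounds the mean absolute value over the signs by $3\Psi(b)$. By (A.1) and the moments of $Q_{nm}$, we have $\mathbb E[\Psi(b)\mid\mathcal G]\le K\Psi(v)$. Averaging over the draws proves (a).

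**Step 4: The irregular groups and $\zeta'$.** A selected path has $\mathbb E[g_n\mid\mathcal G]=2$. A cell that is not large therefore contributes $p_a$ to the mean of $\frac1N\sum_ng_n$. In a large cell, $k_a>Np_a$ implies $k_a\le2|k_a-Np_a/2|$. The irregular case then contributes at most $Kp_a(Np_a)^{-1/2}$.

The function $F=|1-w|+(\hat C-C)_+$ is determined by the groups and the futures. By (F3),

$$
\frac1N\,\mathbb E\sum_{n\in G_a}g_nF(S_n)=\int_{D_a}\mathbb E[w(s)F(s)]\,\mu(ds).
$$

Since $(\hat C-C)_+\le w$, we have $wF\le(\hat C-C)_++2w|1-w|$. By (A.2), $w(s)$ has mean one and variance at most $4/(Np_a)$. In a large cell, this gives $\mathbb E[w|1-w|]\le6(Np_a)^{-1/2}$.

The terms in this step therefore contribute at most $\varepsilon^{[i]}+K\Lambda^{[i]}$ to $z^{[i]}$.

**Step 5: The term $\zeta''$.** The linear statistic that defines $d_n$ exceeds the one that defines $d_{nm}$ by

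$$
\tfrac12(W_{nn}-W_{nm})(y_n-y_m).
$$

Hence $\ell_{nm}=0$ whenever $W_{nm}\ge W_{nn}$.

Suppose instead that $\kappa=W_{nn}-W_{nm}>0$. The sets

$$
A_n=\{l\in G_a:W_{nl}\ge W_{nn}\},\qquad A_{nm}'=\{l\in G_a:W_{nl}\le W_{nm}\}
$$

are disjoint and contain $n$ and $m$, respectively. Let $j=\min(|A_n|,|A_{nm}'|)$. Choose, in a $\mathcal G$-measurable way, $j$ disjoint pairs from $A_n\times A_{nm}'$, the first being $(n,m)$. Let $\xi_l$ be the absolute difference of the two $y$ values in pair $l$, and put $j^*=\#\{l:\xi_l\ge\xi_1\}$.

Exchange the futures within these pairs according to independent signs. This leaves the $\xi_l$, $j^*$, and $Q_{nm}$ unchanged. The statistic for $d_{nm}$ becomes a constant plus $\sum_{l\ge2}a_l\sigma_l$, with $|a_l|\ge\kappa\xi_l/2$.

For $\ell_{nm}>0$, we need $\xi_1>0$, and this statistic must be within $\kappa\xi_1/2$ of its threshold. Apply Erdős's inequality to the $j^*-1$ terms with $\xi_l\ge\xi_1$, conditioning on the other signs. The probability is at most $K(j^*)^{-1/2}$.

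By (F2) and (F4), the $\xi_l$ are exchangeable given $\mathcal G$. Therefore

$$
\mathbb E[(j^*)^{-3/4}\mid\mathcal G]\le\frac1j\sum_{l=1}^jl^{-3/4}\le4j^{-3/4}.
$$

Since $\ell_{nm}\le1$, Hölder's inequality with exponents $3$ and $3/2$ yields

$$
\mathbb E[Q_{nm}\ell_{nm}\mid\mathcal G]\le K\,\mathbb E[Q_{nm}(j^*)^{-1/2}\mid\mathcal G]\le K\big(|A_n|^{-1/2}+|A_{nm}'|^{-1/2}\big).
$$

Ordering the paths $m$ by weight shows that $\sum_m|A_{nm}'|^{-1/2}\le2\sqrt{k_a}\le2k_a|A_n|^{-1/2}$. Since $k_a\le Np_a$, we obtain $\mathbb E[\zeta_n''\mid\mathcal G]\le K|A_n|^{-1/2}$.

Finally, condition on $\mathcal P^{[i]}$ and on $n$ being selected. By (F1), $|A_n|-1$ is binomial with parameters $r_n-1$ and $1/2$. The conditional mean of $1/|A_n|$ is thus at most $2/r_n$. By Jensen's inequality, $\mathbb E\zeta_n''\le K\,\mathbb E\,r_n^{-1/2}$, with $\zeta_n''=0$ outside the regular groups. Together with Step 4, this proves (b). $\square$

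*Proof of Theorem 1.* Put $\zeta_n^{[I]}=0$. Since $Y_n^{[I]}=V^{[I]}(S_n^{[I]})$, Lemma 2(a) also holds at date $I$. For $1\le i<I$ and $s$ in a large cell $D_a$, write

$$
\begin{aligned}
\hat C(s)-C(s)={}&\sum_mu_m(s)\big(y_m-V^{[i+1]}(S_m')-\zeta_m^{[i+1]}\big)\\
&+\Big(\sum_mu_m(s)V^{[i+1]}(S_m')-C(s)\Big)+\sum_mu_m(s)\zeta_m^{[i+1]}.
\end{aligned}
$$

The vector $u(s)$ is $\mathcal P^{[i+1]}$-measurable. By Lemma 2(a), (A.1), and (A.2), the positive part of the first term has mean at most $K(Np_a)^{-1/3}$. By (A.2), the second term has mean zero and variance at most $4/(Np_a)$.

For the third term, let $\bar u_m=\int u_m(s)\,\mu^{[i]}(ds)$, integrated over all cells. This is a function of $(S_m,S_m',U_m^{[i]})$. Integrating (A.2) gives $\mathbb E[\bar u_m\mid S_m']=1/N$. By the Markov property and the independence of the paths, $\mathbb E[\bar u_m\mid\mathcal F^{[i+1]}]=1/N$ as well. The third term is nonnegative, so its integral over the large cells has mean at most $z^{[i+1]}$. We conclude that

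$$
\varepsilon^{[i]}\le z^{[i+1]}+K\Lambda^{[i]}.
$$

Combine this with Lemma 2(b) and sum over $i$. The propagated error has coefficient one in both inequalities, so $z^{[1]}$ is bounded by the sum in the theorem.

Finally,

$$
\hat V-V=\frac1N\sum_n\big(Y_n^{[1]}-V^{[1]}(S^{[1]}_n)-\zeta_n^{[1]}\big)+\Big(\frac1N\sum_nV^{[1]}(S_n^{[1]})-V\Big)+\frac1N\sum_n\zeta_n^{[1]}.
$$

Lemma 2(a) with $v_n=1/N$ gives $\mathcal B\le KN^{-1/3}+N^{-1/2}+z^{[1]}$. Since $N^{-1/3}\le\Lambda^{[1]}$, the theorem follows. $\square$

## Appendix B. Proofs of Corollary 1 and inequality (4)

Call a set of paths *self-preferring* if $W_{nm}<W_{nn}-e_n$ for all distinct $n,m$ in the set. The next lemma is the usual greedy proof of Turán's bound.

**Lemma 3.** *If every self-preferring set has at most $\alpha$ elements, then*

$$
\mathbb E\,r_1^{-1/2}\le\sum_ap_a\min\{1,\,3(\alpha/Np_a)^{1/2}\}.
$$

*Proof.* Consider the $k$ paths in one cell. Draw an arc from $n$ to $m\ne n$ when $W_{nm}\ge W_{nn}-e_n$. Let $E$ be the set of paths with rank at most $r$.

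Each member of $E$ has at most $r-1$ outgoing arcs. Every nonempty subset of $E$ therefore has a member adjacent to at most $2r-2$ others in that subset. Repeatedly choosing such a member and deleting it with its neighbors gives a self-preferring set of size at least $|E|/(2r)$. Hence $|E|\le2\alpha r$.

The $j$-th smallest rank is thus at least $j/(2\alpha)$, and $\sum_nr_n^{-1/2}\le\min\{k,3\sqrt{\alpha k}\}$. Take expectations using $\mathbb Ek=Np_a$, sum over the cells, and divide by $N$. $\square$

*Proof of Corollary 1.* By Theorem 1 and Lemma 3, it suffices to bound the size of a self-preferring set $E$ with $|E|\ge2$.

For (i), take $e_n=0$. Then $H_{nm}<0$ for all distinct $n,m\in E$, so $E$ lies in one bin. On a bin, $H$ is the Gram matrix of vectors in $\mathbb R^{M_0}$. At most $M_0+1$ such vectors have pairwise negative inner products.

For (ii), take $e_n=0$. For (iii), take $e_n=\eta h_n$. In both cases, $H_{nm}<-\eta h_n$ and $H_{mn}<-\eta h_m$ for distinct $n,m\in E$. Write $H=A\,\mathrm{diag}(\omega)$ as in §5, with $\omega=1$ for OLS. The strict inequalities force $\omega_n>0$ and $A_{nn}>0$ on $E$. Multiplying them gives $A_{nm}<-\eta\sqrt{A_{nn}A_{mm}}$. Hence

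$$
0\le\sum_{n,m\in E}\frac{A_{nm}}{\sqrt{A_{nn}A_{mm}}}\le|E|-\eta|E|(|E|-1),
$$

and $|E|\le1+1/\eta$. $\square$

**Lemma 4.** *A standard $J$-dimensional Brownian motion admits cells satisfying (4).*

*Proof.* Measure lengths in units of $\sqrt{t_{i+1}-t_i}$, so that $P(s,\cdot)=\mathcal N(s,\mathrm{Id})$. Partition the space into cubes of side $1/(2J)$, and put $\gamma=1/(16J)$. For a cube with center $s_0$, take $\nu=\mathcal N(s_0,(1-\gamma)\mathrm{Id})$. Every $s$ in the cube has $|s-s_0|^2\le\gamma$. Completing the square gives

$$
\inf_xq_s(x)=(1-\gamma)^{J/2}e^{-|s-s_0|^2/(2\gamma)}\ge\sqrt{15/16}\;e^{-1/2}>\tfrac12,
$$

$$
\int q_s^3\,d\nu=\Big(\frac{(1-\gamma)^3}{1-3\gamma}\Big)^{J/2}e^{3|s-s_0|^2/(1-3\gamma)}\le e^{2J\gamma^2}e^{3/13}<2 .
$$

So the cubes are cells.

Each coordinate of the state has variance $\tau^2=t_i/(t_{i+1}-t_i)$. For $\ell=1/(2J)$ and $j\ge1$, the interval $[j\ell,(j+1)\ell)$ has probability at most $(\ell/\tau)e^{-j^2\ell^2/(2\tau^2)}$. The square roots of the probabilities of all grid intervals therefore sum to at most $2+2\sqrt{\pi\tau/\ell}$. Taking the product over the coordinates gives (4). $\square$

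## Appendix C. The estimate used in Theorem 2

**Lemma 5.** *Let each path belong to a pool independently with a common probability, and let $\bar N$ be the expected pool size. Give the paths in the pool independent fair signs, and assign them independently and uniformly to $M=\lfloor\beta\bar N^{1/3}\rfloor$ bins. Apply the step (6) to each bin, and then to the whole pool. For suitable absolute constants $\beta$ and $N_0$, the expected final total is at least $c\bar N^{2/3}$ whenever $\bar N\ge N_0$.*

*Proof.* Put $b=\bar N/M$. By Chernoff's bound, all bin sizes lie in $[b/2,2b]$ except with probability $2Me^{-b/8}$. The final total is at least minus the pool size. By the Cauchy–Schwarz inequality, the exceptional event costs at most $2\bar N(Me^{-b/8})^{1/2}$, which tends to zero as $\bar N\to\infty$.

Condition on bin sizes in this range, with $b\ge6$. The bin totals $T_j$ are independent and satisfy

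$$
\max_x\mathbb P[T_j=x]\le K/\sqrt b,\qquad\mathbb P[T_j\ge1]\ge\tfrac14,\qquad\mathbb E(T_j)_+\ge c\sqrt b .
$$

Some bin is tied with probability at most $\varphi=KM/\sqrt b\le K\beta^{3/2}$.

If no bin is tied, the final total is $\sum_j(T_j)_+$. A bin with $T_j\ge1$ is not tied, so by independence this event contributes at least $c(1-\varphi)M\sqrt b$.

Now suppose that some bin is tied. By (6), the final total is negative only if the pool total after the first step is $-1$ or $0$. A tied bin contributes at most $-2$ to that total, so some other bin must have $T_j\ge1$.

Condition on which case of (6) each bin is in, and on the signs in all bins except the first one with $T_j\ge1$. The pool total is then $-1$ or $0$ with probability at most $K/\sqrt b$. The loss is at most the pool size, which is at most $2Mb$. Hence the expected loss is at most $K\varphi M\sqrt b$.

Choose $\beta$ so small that $c(1-\varphi)-K\varphi\ge c/2$. Since $M\sqrt b=\sqrt{M\bar N}$, the lemma follows for $N_0$ large. $\square$
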